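# Self-Correcting EdgeNets: The Optimal Stability of Every Frequency Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known stability bounds for edge varying graph neural networks (EdgeNets) are linear in the perturbation size and worsen with depth and with the number of parameters. However, many EdgeNets compute the same map on the nominal graph, and it is not known how stable the best of them is. We show that spare capacity can be spent on cancelling the perturbation. Every ReLU EdgeNet has an equivalent with $q$ more layers whose output deviation is of order $q+1$ in the perturbation size, and this order is optimal. In particular, one extra layer makes the first-order stability constant zero. We then characterize, for every bounded continuous frequency response, the least error achievable on all graphs with $L$ layers under perturbations of size $\delta$. Up to factors tending to one in depth and in error, it is the error of approximating the response by polynomials of degree $L$ on intervals of length $2\delta$. Linear shift-invariant networks with two parameters per tap attain this limit, and no width, filter order or nonlinearity improves on it. For $1$-Lipschitz responses, the optimal error is $(\pi/2+o(1))\delta/L$, whereas convolutional networks incur at least $\delta$ at every depth.

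**Index Terms:** Graph neural networks, edge varying filters, stability, polynomial approximation.

## I. Introduction

Graph neural networks (GNNs) are designed for a nominal graph but often run on a perturbed one. EdgeNets [2], built from edge varying graph filters [3], offer a common setting for studying this mismatch. They replace the scalar taps of a graph convolutional neural network (GCNN) with matrices supported on the graph.

The works in [4], [5] bounded the sensitivity of graph convolutions, and [6] treated node varying filters. Gao, Prorok and Isufi [1] extended the analysis to EdgeNets. For $L$ layers, $F$ features and a relative perturbation of size $\epsilon$, their bound has the leading term $LF^{L-1}C\epsilon$. The constant $C$ grows as the eigenvectors of the parameter matrices depart from those of the graph, which they interpret as a trade-off between stability and representational capacity. On the design side, [7] constrained frequency responses during training, and [8] optimized filter taps against random edge perturbations.

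A related problem arises in quantum simulation, where an exponential $e^{it(A+V)}$ is built from exponentials of $A$ and few uses of $V$. The work in [9] does this with a truncated Dyson series, and [10] determined the optimal order of the query complexity of time-dependent simulation. These results concern unitary evolution in a circuit model and hold up to constant factors.

An upper bound over a class of networks does not tell us how stably a prescribed map can be realized. We therefore ask:

(i) *Can additional layers and parameters make a network more stable without changing what it computes on the nominal graph?*

(ii) *How stably can a given frequency response be realized at a given depth, and which EdgeNet subclass achieves this?*

Our contributions are the following.

1. We show that each added layer gains one order of stability, for every ReLU EdgeNet on every undirected graph (Theorem 1).
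2. We identify the optimal error of every bounded continuous response with a scalar approximation error, asymptotically losing no constant factor (Theorems 2 and 3). The bounds do not involve the graph size.
3. We derive the sharp constant for Lipschitz responses and a sharp threshold for spectral resolution (Corollaries 1 and 2).

Several ingredients are borrowed. The scheduling in Theorem 1 is that of pipelined deferred correction [11]. Treating a matrix function along a line as a bandlimited function is familiar from operator Bernstein inequalities [12]. We extrapolate this function with a Neumann series of Bessel functions [13], known in signal processing as a chromatic expansion [14]. Limit relations between polynomial and bandlimited approximation go back to Bernstein [15]. Theorem 3 needs a form of this relation that is uniform over all responses and has no additive error, which we prove.

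Section II sets up the model. Sections III and IV answer the two questions, and Section V discusses limitations. The proofs are in the appendices.

## II. Edge Varying Graph Neural Networks

Let $S$ be a real symmetric $n\times n$ graph shift operator. A matrix is *local* if its $(i,j)$ entry vanishes whenever $i\ne j$ and $S_{ij}=0$. An EdgeNet designed for $S$ and run on a symmetric shift $\tilde S$ computes

$$x_\ell^f=\sigma_\ell\Big(\sum_g\sum_{k=0}^K\Phi^{(k)}_{\ell,fg}\tilde S^kx_{\ell-1}^g\Big),\qquad \ell=1,\dots,L,\tag{1}$$

with local parameter matrices and pointwise Borel functions $\sigma_\ell$. There is one input feature $x$ and one output feature $\Psi(x,\tilde S)$. We write $\Phi_\ell^{(k)}$ for the block matrix $[\Phi^{(k)}_{\ell,fg}]_{f,g}$. Norms are Euclidean for vectors, spectral for matrices and uniform for functions.

In a *ReLU EdgeNet*, the hidden activations are ReLU and the last is ReLU or the identity. Such a network can carry a linear feature $y$ as the pair $\max(y,0)$, $\max(-y,0)$.

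### A. Subclasses

GCNNs have parameter matrices $aI$, and node varying (NV) networks have diagonal ones. Following [1], a network is *eigenvector-sharing* (ES) if the matrices within each filter have a common eigenbasis. It is *shift-invariant* (SI) if this is an eigenbasis of $S$. We single out a small subclass of the latter.

**Definition 1 (Affine EdgeNet).** An EdgeNet is *affine* if every parameter matrix has the form $aI+bS$ with $a,b\in\mathbb R$.

Thus GCNN $\subset$ Aff $\subset$ SI $\subset$ ES $\subset$ Edge.

### B. Perturbations

We write $\Delta=S-\tilde S$ and consider $\|\Delta\|\le\delta$. This covers the relative model of [1], [4], where $\tilde S=S+ES+SE$ with $E=E^\top$ and $\|E\|\le\epsilon$, by taking $\delta=2\epsilon\|S\|$. As in [1], the perturbation changes the shift and leaves the parameter matrices intact. The parameters are chosen without knowledge of $\tilde S$.

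## III. Stability by Self-Correction

The affine filter

$$S\tilde S^k-\tilde S^{k+1}=\Delta\tilde S^k\tag{2}$$

vanishes on the nominal graph. On a perturbed graph it outputs the error made in one shift, which later layers can compensate.

**Theorem 1 (One order per layer).** *Let $\Psi$ be a ReLU EdgeNet with $L$ layers, order $K$ and at most $F$ features per layer, and let $q\ge0$ be an integer.*

*(a) There is a ReLU EdgeNet $\Psi_q$ with $L+q$ layers, order $K$ and at most $2(q+1)(K+1)F$ features per layer such that, whenever $s>0$ and $\|S\|,\|\tilde S\|\le s$,*

$$\|\Psi_q(x,\tilde S)-\Psi(x,S)\|\le B\binom{LK}{q+1}\Big(\frac{\|\Delta\|}{s}\Big)^{q+1}\|x\|,\qquad B=\prod_{\ell=1}^L\sum_{k=0}^Ks^k\|\Phi_\ell^{(k)}\|.\tag{3}$$

*If $\Psi$ is affine, SI or ES, then so is $\Psi_q$.*

*(b) For all $L,K,q$ and $0<\delta<1$, there are $S$, $\tilde S$ and $\Psi$, with $B=s=1$ and $\|\Delta\|\le\delta$, such that every EdgeNet $\Psi'$ with $L+q$ layers satisfies*

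$$\sup_{x\ne0}\frac{\|\Psi'(x,\tilde S)-\Psi(x,S)\|}{\|x\|}\ge(1-\delta)^{LK}\binom{LK}{q+1}\Big(\frac\delta2\Big)^{q+1}.$$

*Proof.* See Appendix A.

Setting $\Delta=0$ in (3) shows that $\Psi_q$ and $\Psi$ agree exactly on the nominal graph. For $q=1$, the deviation under relative perturbations is $O(\epsilon^2)$. Hence the linear term studied in [1] is removed by one additional layer in total, however deep and expressive the original network is.

## IV. Optimal Stability of a Frequency Response

Theorem 1 is informative when the perturbation is small relative to the filter coefficients. We now allow perturbations of any size and take a spectral filter $h(S)$ as the target.

### A. Robust Error and Local Approximation

**Definition 2 (Robust error).** For continuous $h:\mathbb R\to\mathbb R$ and a class $\mathcal C$, let

$$R_L^{\mathcal C}(h,\delta)=\sup_S\ \inf_{\Psi}\ \sup_{\|\tilde S-S\|\le\delta}\ \sup_{x\ne0}\frac{\|\Psi(x,\tilde S)-h(S)x\|}{\|x\|}.$$

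Here $S$ ranges over shifts of all sizes. The network $\Psi$ ranges over the $L$-layer members of $\mathcal C$ designed for $S$, with any width, order and activations.

**Definition 3 (Local approximation error).** Let

$$\mathcal E_L(h,\delta)=\sup_{\mu\in\mathbb R}\ \min_{\deg p\le L}\ \max_{|\lambda-\mu|\le\delta}|h(\lambda)-p(\lambda)|.$$

The second quantity involves neither graphs nor networks, yet it governs the first.

**Theorem 2 (Converse).** *For every continuous $h$, every $L\ge1$ and every $\delta>0$,*

$$R_L^{\rm Edge}(h,\delta)\ge\mathcal E_L(h,\delta),\qquad R_L^{\rm GCNN}(h,\delta)\ge R_L^{\rm NV}(h,\delta)\ge\mathcal E_0(h,\delta).$$

*Proof.* See Appendix B.

**Theorem 3 (Achievability).** *For every $\eta>0$ there are $c>0$ and $L_0$, depending only on $\eta$, such that*

$$R^{\rm Aff}_{\lceil(1+\eta)L\rceil}(h,\delta)\le(1+e^{-cL})\,\mathcal E_L(h,\delta)\tag{4}$$

*for all $L\ge L_0$, all $\delta>0$ and all bounded continuous $h$. Linear networks suffice, and hence so do ReLU networks.*

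*Proof.* See Appendix C.

If $S$ and $\tilde S$ commuted, one could use $\tilde S$ to locate each frequency within $\delta$ and then apply the best polynomial in $S$ for that interval. Theorem 3 shows that essentially the same error is attainable when they do not commute.

Together, the theorems give $R^{\rm Aff}_{\lceil(1+\eta)L\rceil}\le(1+e^{-cL})R_L^{\rm Edge}$. For spectral targets, the second parameter per tap therefore yields asymptotically all the worst-case robustness that edge variation can offer.

**Remark 1.** Some increase of depth in (4) is necessary. Let $h$ be smooth, compactly supported and equal to $\lambda^{L+1}$ on $[-2,2]$, so that $\mathcal E_L(h,\delta)=O(\delta^{L+1})$. For $\delta\le1$, take a path with $L$ edges of weight $\delta/2$ followed by one edge of weight $1$, and let the perturbation delete the light edges. The entry of $h(S)$ joining the endpoints is $(\delta/2)^L$, but the first node cannot influence the last within $L$ layers. Thus $R_L^{\rm Edge}(h,\delta)\ge(\delta/2)^L$.

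### B. Lipschitz Responses

**Corollary 1.** *Let $\mathcal C$ be Aff, SI, ES or Edge. As $L\to\infty$, uniformly in $\delta$, the supremum over bounded $1$-Lipschitz responses satisfies*

$$\sup_hR_L^{\mathcal C}(h,\delta)=\Big(\frac\pi2+o(1)\Big)\frac\delta L.$$

*For GCNNs and NV networks, it is at least $\delta$ for every $L$.*

*If Definition 2 is restricted to $\|S\|\le1$ and relative perturbations of size at most $\epsilon<1/2$, the supremum for $\mathcal C$ lies between $(1-o(1))\frac{\pi\epsilon}{(1+2\epsilon)L}$ and $(1+o(1))\frac{\pi\epsilon}{L}$.*

*Proof.* See Appendix D.

The optimal error thus decreases with depth. This does not conflict with bounds that grow with depth, since those must also cover poorly chosen realizations.

### C. Spectral Resolution

Let $\mathcal B_\omega$ denote the bounded functions on $\mathbb R$ whose Fourier transform is supported in $[-\omega,\omega]$. Such responses can separate graph frequencies at distance $\pi/\omega$, so $\omega$ measures representational capacity.

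**Corollary 2.** *Let $\mathcal C$ be as in Corollary 1, fix $\beta>0$, and let $\omega\delta=\beta L$. Let $W_L$ be the supremum of $R_L^{\mathcal C}(h,\delta)$ over real $h\in\mathcal B_\omega$ with $\|h\|\le1$. If $\beta>1$, then $W_L\to1$. If $\beta<1$, then*

$$-\frac1L\log W_L\to\operatorname{arccosh}(1/\beta)-\sqrt{1-\beta^2}.\tag{5}$$

*Proof.* See Appendix D.

The trade-off therefore has a sharp boundary at $\omega\delta=L$. Below it, the effect of the perturbation is exponentially small. Above it, the worst-case error is asymptotically that of outputting zero.

## V. Discussion

For a fixed nominal map, depth and edge variation are resources for stability. Each added layer cancels one more order of the perturbation, and the optimal error of a frequency response is set by its local polynomial approximability. Affine networks reach this limit without any eigenvector misalignment.

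The results have three limitations. First, they rely on the assumption of [1] that parameter matrices are applied exactly. Each layer thus contains many perturbed shifts and one reliable exchange with neighbors. Failures that also corrupt this exchange are not covered. Second, the converses are worst-case statements over graphs, attained when the perturbation removes weak links, and particular graphs may allow smaller errors. Third, Theorem 3 does not control width, order or numerical conditioning. Quantifying these costs, and deciding whether training finds self-correcting networks, remain open.

## Appendix A: Proof of Theorem 1

**Construction.** Stack the features of each layer and let shifts act on every feature. For $0\le j\le q$, set $x_{0,j}=x$. For $1\le\ell\le L$ and $0\le k<K$, define

$$u_{\ell,j,0}=x_{\ell-1,j},\qquad r_{\ell,j,k}=\Delta u_{\ell,j,k},\qquad u_{\ell,j,k+1}=\tilde Su_{\ell,j,k}+r_{\ell,j-1,k},$$

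with $r_{\ell,-1,k}=0$. Put $x_{\ell,j}=\sigma_\ell\big(\sum_{k=0}^K\Phi_\ell^{(k)}u_{\ell,j,k}\big)$. Unrolling the recursion gives

$$u_{\ell,j,k}=\tilde S^kx_{\ell-1,j}+\sum_{i<k}\tilde S^{k-1-i}r_{\ell,j-1,i}.\tag{6}$$

Layer $\tau<L+q$ of $\Psi_q$ stores all $x_{\ell,j}$ and $r_{\ell,j,k}$ with $\ell+j=\tau$. The last layer outputs $x_{L,q}$. By (2) and (6), each layer is obtained from the previous one by filters of order at most $K$.

Each of these filters is affine or takes its matrices, up to sign, from one filter of $\Psi$. The subclass is therefore preserved. A layer involves at most $q+1$ pairs $(\ell,j)$, each with at most $(K+1)F$ features. Carrying linear features through ReLU at most doubles this number.

**Error bound.** Let $H_\ell(t)=\sum_k\Phi_\ell^{(k)}(\tilde S+t\Delta)^k=\sum_it^iP_{\ell,i}$. By induction on $k$,

$$\sum_jt^ju_{\ell,j,k}\equiv(\tilde S+t\Delta)^k\sum_jt^jx_{\ell-1,j}\pmod{t^{q+1}}.$$

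Consequently,

$$x_{\ell,j}=\sigma_\ell\Big(\sum_{i=0}^jP_{\ell,i}\,x_{\ell-1,j-i}\Big).\tag{7}$$

Put $a=\|\Delta\|/s$ and $B_\ell=\sum_ks^k\|\Phi_\ell^{(k)}\|$. Since $\|\tilde S+t\Delta\|\le s$ on $[0,1]$, the product rule and Taylor's theorem give

$$\|P_{\ell,i}\|\le B_\ell\binom Kia^i,\qquad\Big\|H_\ell(1)-\sum_{i\le j}P_{\ell,i}\Big\|\le B_\ell\binom K{j+1}a^{j+1}.$$

Let $x_\ell$ be the features of $\Psi$ on $S$, so that $\|x_\ell\|\le B_1\cdots B_\ell\|x\|$. Let $e_{\ell,j}=\|x_{\ell,j}-x_\ell\|$. The activations are $1$-Lipschitz, so (7) yields

$$e_{\ell,j}\le B_\ell\sum_{i=0}^j\binom Kia^ie_{\ell-1,j-i}+B_\ell\binom K{j+1}a^{j+1}\|x_{\ell-1}\|.$$

Starting from $e_{0,j}=0$, induction and Vandermonde's identity give

$$e_{\ell,j}\le B_1\cdots B_\ell\binom{\ell K}{j+1}a^{j+1}\|x\|.$$

This proves (a).

**Sharpness.** Let $A$ be the adjacency matrix of the path on $L+q+2$ nodes, and let $Z$ be its forward shift. Take $\tilde S=(1-\delta)I$ and $S=\tilde S+\delta A/2$. Let every layer of $\Psi$ have one feature, with $\Phi^{(K)}=Z$ and all other taps zero.

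Let $x$ equal $t>0$ at the first node and zero elsewhere. Then $\Psi(x,S)=(ZS^K)^Lx$, and all terms in the expansion of this product are nonnegative. Keep the terms in which $q+1$ of the $LK$ factors $S$ step forward and the others stay put. These show that the last coordinate is at least $t(1-\delta)^{LK}\binom{LK}{q+1}(\delta/2)^{q+1}$.

On the diagonal shift $\tilde S$, information moves at most one hop per layer. The last coordinate of $\Psi'(x,\tilde S)$ is therefore independent of $t$. Letting $t\to\infty$ proves (b). ∎

The same construction also realizes reweighted Taylor expansions.

**Lemma 1.** *Let $g$ be a real polynomial, let $G(t)=g(\tilde S+t\Delta)$, and let $c_0,\dots,c_{M-1}\in\mathbb R$. There is a linear affine EdgeNet with $M$ layers that computes $\sum_{j<M}c_jG^{(j)}(0)x/j!$ for all $\tilde S$ and $x$.*

*Proof.* Apply the construction to the single linear layer $g(S)$, with $q=M-1$ and $x_{0,j}=c_{q-j}x$. The network carries a copy of $x$ and absorbs these scalars into its taps. Then use (7). ∎

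## Appendix B: Proof of Theorem 2

Fix $\mu$ and let $A$ be the adjacency matrix of a long cycle on $n$ nodes. Take $S=\mu I+\delta A/2$ and $\tilde S=\mu I$. The output at a node then depends only on inputs within distance $d$, where $d=L$ for EdgeNets and $d=0$ for NV networks. Suppose that $\|\Psi(x,\tilde S)-h(S)x\|\le\gamma\|x\|$ for all $x\ne0$.

Let $\Lambda_n$ be the spectrum of $S$, with spectral projections $\Pi_\lambda$. Given a probability measure $\nu$ on $\Lambda_n$, let $x$ be centered Gaussian with covariance $\sum_\lambda\nu(\lambda)\Pi_\lambda/\operatorname{rank}\Pi_\lambda$. Then $\mathbb E\|f(S)x\|^2=\int f^2d\nu$ for every real $f$. The law of $x$ is invariant under rotations and reflections of the cycle.

Because $x$ is Gaussian, the best mean-square predictor of $[h(S)x]_i$ from the inputs within distance $d$ of $i$ is linear. Averaging over the reflection about $i$ makes its coefficients symmetric. By rotation, the same coefficients are optimal at every node. They form a symmetric circulant of bandwidth $d$, which is a polynomial of degree at most $d$ in $S$. Therefore

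$$\min_{\deg p\le d}\int(h-p)^2d\nu\le\mathbb E\|\Psi(x,\tilde S)-h(S)x\|^2\le\gamma^2.\tag{8}$$

By finite-dimensional duality, there is a signed measure $\zeta$ on $\Lambda_n$ of total variation one that annihilates polynomials of degree at most $d$ and satisfies

$$\int h\,d\zeta=\min_{\deg p\le d}\max_{\Lambda_n}|h-p|.$$

Choose $\nu=|\zeta|$. The Cauchy–Schwarz inequality and (8) bound this minimum by $\gamma$.

As $n\to\infty$, the sets $\Lambda_n$ become dense in $[\mu-\delta,\mu+\delta]$, and the minimum converges to the best approximation error on that interval. Taking the supremum over $\mu$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

Rescaling the shifts and the taps, we may assume $\delta=1$, and we omit $\delta$ from the notation. Let $\rho_M(f)$ be the robust error of *linear* affine networks with $M$ layers. It has four properties:

- It is subadditive in $f$, because networks can run in parallel.
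- It is nonincreasing in $M$, because identity layers can be appended.
- It is at most $\|f\|$, by the zero network.
- It is at least $\mathcal E_M(f)$, by Theorem 2.

Fix $\theta\in(0,1)$ with $(1+\theta)^3<1+\eta$. Below, the constants $c,C>0$ depend only on $\theta$ and may change between occurrences. "Large" means larger than a threshold depending only on $\theta$.

### 1) Classical facts

Write $m(D)$ for the Fourier multiplier that sends $e^{i\xi\lambda}$ to $m(\xi)e^{i\xi\lambda}$. Let $\|m\|_A$ be the $L^1$ norm of its convolution kernel, so that $\|m(D)f\|\le\|m\|_A\|f\|$. The Carlson–Beurling inequality states that

$$\|m\|_A\le\big(\|m\|_{L^2}\|m'\|_{L^2}\big)^{1/2},\qquad m\in H^1(\mathbb R).\tag{9}$$

The space $\mathcal B_\omega$ consists of the entire functions of exponential type at most $\omega$ that are bounded on $\mathbb R$. Its members satisfy Bernstein's inequality $\|g^{(k)}\|\le\omega^k\|g\|$ [15].

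The Bessel functions satisfy [13]

$$i^kJ_k(\xi)=\frac1\pi\int_0^\pi e^{i\xi\cos\alpha}\cos k\alpha\,d\alpha,\qquad J_0^2+2\sum_{k\ge1}J_k^2=1,\tag{10}$$

$$J_k'=\frac k\xi J_k-J_{k+1}=J_{k-1}-\frac k\xi J_k.\tag{11}$$

For $k\ge1$, we also have $J_k>0$ on $(0,k]$ and $J_k(k)\ge ck^{-1/3}$ [13]. Finally, $|J_k(\xi)|\le|\xi|^{-1/3}$ for all $k\ge0$ [16].

Let $N$ be an integer and $0<\omega\le N$. For $k>N$, the ratios $t_k=J_k(\omega)/J_{k-1}(\omega)$ are positive, tend to zero, and satisfy $1/t_k+t_{k+1}=2k/\omega$. If $t_{k+1}\le1$, then $t_k\le\omega/k\le1$. Downward induction and (11) thus give

$$\frac{J_k(\omega)}{J_{k-1}(\omega)}\le\frac\omega k\quad(k>N),\qquad0\le\frac{J_N'(\omega)}{J_N(\omega)}\le\frac N\omega.\tag{12}$$

### 2) Bandlimited responses

**Lemma 2.** *For real $g\in\mathcal B_\omega$ and $M\ge1$,*

$$\rho_M(g)\le4\|g\|\sum_{k\ge M}k|J_k(\omega)|.\tag{13}$$

*In particular, if $N$ is a large integer, $0<\omega\le N$ and $M\ge(1+\theta)N$, then*

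$$\rho_M(g)\le e^{-cN}\frac\omega NJ_N(\omega)\|g\|.\tag{14}$$

*Proof.* Let $G(t)=g(\tilde S+t\Delta)$, so that $G(1)=g(S)$. For real $t$, the spectral theorem gives $\|G(t)\|\le\|g\|$. For complex $t$, the Taylor series of $g$ and Bernstein's inequality give $\|G(t)\|\le\|g\|e^{\omega(\|\tilde S\|+|t|)}$. Hence, for unit vectors $x,y$, the function $\gamma(t)=y^\top G(t)x$ lies in $\mathcal B_\omega$ and has $\|\gamma\|\le\|g\|$.

Let $T_k$ be the Chebyshev polynomials. By (10),

$$e^{i\xi}=J_0(\omega)+2\sum_{k\ge1}i^kJ_k(\omega)T_k(\xi/\omega),\qquad|\xi|\le\omega.$$

By parity, the terms with $k<M$ sum to $\sum_{j<M}c_j(i\xi)^j/j!$ with real $c_j$. These coefficients depend only on $M$ and $\omega$.

Extend $T_k(\xi/\omega)$ from $[-\omega,\omega]$ to a function $\tau_k$ that goes linearly to zero at $\pm2\omega$ and vanishes beyond. For $k\ge1$, we have $|\tau_k|\le1$ and $|\tau_k'|\le k^2/\omega$. Thus (9) gives $\|\tau_k\|_A\le2k$. With $m=2\sum_{k\ge M}i^kJ_k(\omega)\tau_k$,

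$$\gamma(1)-\sum_{j<M}c_j\frac{\gamma^{(j)}(0)}{j!}=(m(D)\gamma)(0).$$

Indeed, this identity holds for $\gamma(a\,\cdot)$ when $0<a<1$, because the symbols of the two sides agree near its Fourier support. It extends to $a=1$ by dominated convergence. It follows that $\|g(S)-\sum_{j<M}c_jG^{(j)}(0)/j!\|$ is at most the right side of (13).

Now fix $S$ and replace $g$ by its Taylor polynomials. The corresponding functions $G$ converge uniformly over $\|\Delta\|\le1$ and complex $|t|\le1$, and so do their derivatives at zero. Lemma 1 then proves (13).

Under the further hypotheses, (12) gives, for $k\ge M$,

$$J_k(\omega)\le\frac\omega NJ_N(\omega)\prod_{j=N+1}^k\frac Nj\le\frac\omega NJ_N(\omega)\,(1+\theta/2)^{-(k-N)/2}.$$

Substituting into (13) proves (14). ∎

### 3) From local polynomials to bandlimited functions

**Lemma 3.** *For large $M$ and every bounded continuous real $f$, there is a real $g\in\mathcal B_{(1+\theta)M}$ with*

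$$\|f-g\|\le\mathcal E_M(f)+e^{-cM}\|f\|.$$

*Proof.* By Bernstein's growth estimate [15], a polynomial $p$ of degree at most $M$ satisfies $|p(z)|\le e^{M\Gamma(z)}\max_{[-1,1]}|p|$, where $\Gamma(z)=|\operatorname{Im}\arcsin z|$. For $|z|\le1$, the power series gives $|\arcsin z-z|\le(\pi/2-1)|z|^3$. For $|z|\ge1$, we have $\Gamma(z)\le\operatorname{arcsinh}|z|\le|z|^2$. Hence

$$|p(z)|\le e^{M(|\operatorname{Im}z|+|z|^2)}\max_{[-1,1]}|p|.\tag{15}$$

Let $p_\mu$ be the best polynomial approximation of degree at most $M$ to $f(\mu+\cdot)$ on $[-1,1]$. It depends continuously on $\mu$ and is bounded by $2\|f\|$ on that interval. Define

$$v(z)=\sqrt{2M/\pi}\int_{\mathbb R}e^{-2M(z-\mu)^2}p_\mu(z-\mu)\,d\mu.$$

By (15), $v$ is entire and

$$|v(\lambda+iy)|\le2\sqrt2\,\|f\|e^{M(|y|+3y^2)}.\tag{16}$$

For real $\lambda$, the Gaussian weight is a probability density in $\mu$. Splitting the integral at $|\lambda-\mu|=1$ gives

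$$\|v-f\|\le\mathcal E_M(f)+3\|f\|\sqrt{2M/\pi}\int_{|u|>1}e^{-Mu^2}du\le\mathcal E_M(f)+Ce^{-M}\|f\|.$$

Set $y=\theta/6$, $\omega=(1+\theta)M$ and $v_y=\operatorname{Re}v(\cdot+iy)$. The Poisson formula for a strip reads $v=\operatorname{sech}(yD)v_y$. Let $\kappa$ be the even trapezoid equal to one on $[0,\omega-1]$ and zero beyond $\omega$, and put $g=\kappa(D)v$.

By (9), $\|(1-\kappa)\operatorname{sech}(y\,\cdot)\|_A\le Ce^{-\omega y}$. Together with (16), this yields

$$\|v-g\|\le Ce^{-M(\theta y-3y^2)}\|f\|=Ce^{-M\theta^2/12}\|f\|,$$

which proves the lemma. ∎

### 4) Completion of the proof

The additive term in Lemma 3 may be much larger than $\mathcal E_L(h)$. We remove it by splitting $h$ into a slow part, whose robust error is negligible, and a fast part, whose norm is controlled by $\mathcal E_L(h)$.

Put $N=L+1$, $\mathcal E=\mathcal E_L(h)$ and $\omega_j=Ne^{-j/N}$. Let $\phi$ be the even trapezoid equal to one on $[0,\omega_1]$ and zero beyond $\omega_0$. Set $h_{\rm lo}=\phi(D)h$ and $h_{\rm hi}=h-h_{\rm lo}$. By (10), the local Chebyshev coefficients of $h$ are

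$$a_k(\mu):=\frac1\pi\int_0^\pi h(\mu+\cos\alpha)\cos k\alpha\,d\alpha=i^k(J_k(D)h)(\mu).$$

**Slow part.** Subtracting a polynomial of degree at most $L$ from $h$ does not change $a_N(\mu)$. Hence $\|J_N(D)h\|\le\mathcal E$.

Let $\phi_j(\xi)=\phi(e^{j/N}\xi)$ and $\psi_j=\phi_j-\phi_{j+1}$. The function $\psi_j$ is supported on $\omega_{j+2}\le|\xi|\le\omega_j$, a set of measure at most $4\omega_j/N$. It satisfies $|\psi_j|\le1$ and $|\psi_j'|\le CN/\omega_j$. On this set, (12) gives

$$|J_N|\ge e^{-2}J_N(\omega_j),\qquad|J_N'/J_N|\le CN/\omega_j.$$

By (9), $\|\psi_j/J_N\|_A\le C/J_N(\omega_j)$. Therefore

$$\|\psi_j(D)h\|\le C\mathcal E/J_N(\omega_j).$$

Let $M_1=\lceil(1+\theta)N\rceil$. Since $\psi_j(D)h\in\mathcal B_{\omega_j}$, the Bessel factor cancels in (14), leaving

$$\rho_{M_1}(\psi_j(D)h)\le Ce^{-cN}e^{-j/N}\mathcal E.$$

Moreover, $\phi_j(D)h\in\mathcal B_{\omega_j}$ has norm at most $\|\phi\|_A\|h\|$. By (14), $\rho_{M_1}(\phi_j(D)h)\to0$ as $j\to\infty$. Telescoping and subadditivity now give

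$$\mathcal E_{M_1}(h_{\rm lo})\le\rho_{M_1}(h_{\rm lo})\le e^{-cN}\mathcal E.\tag{17}$$

**Fast part.** Let $w_0=w_N=1$ and $w_k=2$ for $0<k<N$. Define

$$b(\mu,\alpha)=h(\mu+\cos\alpha)-\sum_{k=0}^Nw_ka_k(\mu)\cos k\alpha.$$

This expression is linear in $h$ and vanishes for polynomials of degree at most $L$. Hence $|b|\le(2N+1)\mathcal E$. By (10),

$$\frac1\pi\int_0^\pi b(\lambda-\cos\alpha,\alpha)\,d\alpha=(Q(D)h)(\lambda),\qquad Q:=1-\sum_{k=0}^Nw_kJ_k^2.$$

Thus $\|Q(D)h\|\le(2N+1)\mathcal E$.

The function $Q$ is even, and $J_N^2\le Q\le1$ by (10). From (11),

$$(J_k^2+J_{k+1}^2)'=\frac2\xi\big(kJ_k^2-(k+1)J_{k+1}^2\big).$$

Summing over $0\le k<N$ gives $Q'=2NJ_N^2/\xi$, so $Q$ increases on $(0,\infty)$. For $|\xi|\ge\omega_1$, it follows with (12) that

$$Q(\xi)\ge J_N(\omega_1)^2\ge e^{-2}J_N(N)^2\ge cN^{-2/3}.$$

We also have $0\le1-Q\le2N|\xi|^{-2/3}$, $|Q'|\le2N/|\xi|$ and $|\phi'|\le2$. Consequently, the function

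$$m=\frac{1-\phi}{Q}-1=\frac{(1-\phi)(1-Q)}{Q}-\phi,$$

read as $-1$ where $\phi=1$, satisfies $\|m\|_{L^2},\|m'\|_{L^2}\le N^C$. Since $h_{\rm hi}=(1+m)(D)\,Q(D)h$, inequality (9) yields

$$\|h_{\rm hi}\|\le N^C\mathcal E.\tag{18}$$

**Conclusion.** By (17),

$$\mathcal E_{M_1}(h_{\rm hi})\le\mathcal E_{M_1}(h)+\mathcal E_{M_1}(h_{\rm lo})\le(1+e^{-cN})\mathcal E.$$

Let $N_2=\lceil(1+\theta)M_1\rceil$. Lemma 3 and (18) provide a real $g\in\mathcal B_{N_2}$ with

$$\|h_{\rm hi}-g\|\le(1+e^{-cN})\mathcal E,\qquad\|g\|\le N^C\mathcal E.$$

For $M_2=\lceil(1+\theta)N_2\rceil$, applying (14) with $N_2$ in place of $N$ gives $\rho_{M_2}(g)\le e^{-cN}\mathcal E$. Therefore

$$\rho_{M_2}(h)\le\rho_{M_2}(h_{\rm lo})+\rho_{M_2}(g)+\|h_{\rm hi}-g\|\le(1+e^{-cN})\mathcal E.$$

Finally, $M_2\le(1+\eta)L$ for large $L$. ∎

## Appendix D: Proofs of Corollaries 1 and 2

**Corollary 1.** Nikol'skii [17] proved that the worst error of best polynomial approximation of degree $L$, over $1$-Lipschitz functions on $[-1,1]$, is $(\pi/2+o(1))/L$. Rescaling, and extending functions by constants, gives $\sup_h\mathcal E_L(h,\delta)=(\pi/2+o(1))\delta/L$. Also, $\sup_h\mathcal E_0(h,\delta)=\delta$. Apply Theorems 2 and 3 and let $\eta\downarrow0$.

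In the relative model, the upper bound follows from $\|\Delta\|\le2\epsilon$. For the lower bound, take the cycle shift of Appendix B for the interval $[\frac{1-2\epsilon}{1+2\epsilon},1]$, whose half-length is $\frac{2\epsilon}{1+2\epsilon}$. The matrix $E=\frac12((1-2\epsilon)S^{-1}-I)$ has norm at most $\epsilon$ and gives $\tilde S=(1-2\epsilon)I$. The argument of Appendix B only needs $\tilde S$ to be diagonal, so it applies. ∎

**Corollary 2.** Assume $\delta=1$, and first let $\beta<1$. By (12) and (13), $W_L\le C_\beta LJ_L(\beta L)$. For $h(\lambda)=\cos\omega\lambda$, Theorem 2 gives

$$W_L\ge\mathcal E_L(h)\ge\|J_{L+1}(D)h\|=J_{L+1}(\beta L).$$

By Debye's asymptotics [13], $-k^{-1}\log J_k(\beta k)$ converges to the right side of (5), locally uniformly in $\beta\in(0,1)$. This proves (5).

Now let $\beta>1$. The zero network gives $W_L\le1$. Suppose that $W_L\le1-a$ along a subsequence, with $a>0$. By Theorem 2, there are polynomials $p_L$ of degree at most $L$ within $1-a$ of $\cos(\beta L\lambda)$ on $[-1,1]$.

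By (15) and Montel's theorem, a subsequence of $p_L(z/L)$ converges to an entire function $g$ with

$$|g(z)|\le2e^{|\operatorname{Im}z|},\qquad(-1)^kg(k\pi/\beta)\ge a\quad(k\in\mathbb Z).$$

Thus $g(0)\ne0$, and $g$ has at least $2\beta r/\pi-2$ zeros in $[-r,r]$. Jensen's formula gives $2\beta r/\pi-O(\log r)\le2r/\pi+O(1)$ as $r\to\infty$. This contradicts $\beta>1$. ∎
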